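# Sign constancy and extrapolation at every scale for the penalized Huber loss

Claude

*Autonomous unpublished manuscript*

**Abstract** Kızılkale and Pınar showed that a minimizer of the penalized Huber loss extrapolates to the Basis Pursuit solution when both are unique and the smoothing parameter $\gamma$ is below an unspecified threshold. We prove a version for every full row rank $m\times n$ matrix, every right-hand side and every $\gamma>0$, with ties among minimizers broken by a fixed lexicographic order. The extrapolation error is controlled by those entries of the solution $x_0$ that are $O(\gamma)$. Every change of the sign vector occurs within a bounded factor of the magnitude of an entry of $x_0$. All constants depend on the matrix alone. Consequently, a continuation procedure finds a $k$-sparse $x_0$ after $O(k\log(2m\chi))$ exact minimizations, whatever the right-hand side, where $\chi$ is a condition number of the matrix. This order is tight for the procedure. In contrast, advancing from one sign change to the next can take $\Omega(2^m)$ steps even when $k=2$ and $\chi=O(m)$.

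**Keywords** Sparse solution · Basis pursuit · Huber loss function · Lasso path · Continuation · Proximity · Condition number

## 1 Introduction and Background

This paper extends the extrapolation theorem of Kızılkale and Pınar (2021) to all values of the smoothing parameter, and uses the extension to bound the number of smoothed problems needed to compute a sparse solution. The underlying problem is Basis Pursuit (Chen et al. 1998),

$$\min_x\{\|x\|_1 : Ax=b\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m<n$ and $b\neq0$. Its solution set is $X_*$. Unmarked norms are Euclidean or spectral.

Let $\rho(t)=t^2/(2\gamma)$ for $|t|\le\gamma$ and $\rho(t)=|t|-\gamma/2$ otherwise. The penalized Huber problem is

$$\min_x\ f_\gamma(x)=\frac1{2\gamma}\|b-Ax\|^2+\sum_{i=1}^n\rho(x_i),\tag{2}$$

with solution set $X^\gamma$. The sign vector $s^\gamma(x)$ has entries $\operatorname{sgn}x_i$ where $|x_i|>\gamma$ and $0$ elsewhere. For $s\in\{0,\pm1\}^n$ put $W=\operatorname{diag}(1-s_i^2)$ and $H_s=A^TA+W$. Setting the gradient to zero shows that $x$ solves (2) if and only if

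$$H_sx=A^Tb-\gamma s,\qquad s=s^\gamma(x).\tag{3}$$

When $H_s$ is nonsingular, the *extrapolated point* is

$$\hat x=x+\gamma d=H_s^{-1}A^Tb,\qquad\text{where } H_sd=s.\tag{4}$$

Theorems 1 and 2 of Kızılkale and Pınar (2021) assume that (1) has a unique solution $x_0$ and that (2) has a unique solution for small $\gamma$. They conclude that on some interval $(0,\gamma^*]$ the sign vector is constant, agrees with $x_0$ on its support, and gives $\hat x=x_0$. Their Proposition 5 extends extrapolation to extreme point minimizers. No estimate of $\gamma^*$ is given. The method goes back to Madsen and Nielsen (1993).

Much is known about this last interval, because (2) is a Lasso problem in disguise (Lemma 1). Lasso paths are piecewise linear (Osborne et al. 2000; Efron et al. 2004), also without uniqueness (Tibshirani 2013). The dual solution is eventually constant (Mangasarian and Meyer 1979), and González-Sanz and Nutz (2024) determined the exact threshold for that. The statement closest to our main theorem is Theorem 1 of Duval and Peyré (2015), which extends Fuchs (2004). Under uniqueness, rank and nondegeneracy assumptions, it gives the sign vector when the parameter is large relative to the noise and small relative to every nonzero entry of the signal. The point (4) is a least squares refit, which Belloni and Chernozhukov (2013) analyzed under restricted eigenvalue conditions.

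Away from the last interval, the path can have exponentially many pieces (Mairal and Yu 2012). The approximate path of Mairal and Yu and the homotopy of Xiao and Zhang (2013) use a number of stages logarithmic in the ratio of the first parameter to the last. For exact recovery this ratio is unbounded even when $A$ is fixed (Example 1). Bounds that depend on $A$ alone are known for other linear programming methods (Tardos 1986; Vavasis and Ye 1996; Dadush et al. 2020). We borrow their principle that a large entry of a nearby solution can be fixed for good.

Our constants are as follows. Let $G=I+AA^T$, and let $J$ range over the bases of $A$, that is, the sets of $m$ independent columns. Define

$$\chi=\max_J\|A_J^{-1}(A\ \ I)\|,\qquad K=\max_J\ \max_{\|A^T\xi\|_\infty\le1}\|A_J^{-1}G\xi\|_\infty .\tag{5}$$

Let $\mu$ be the smallest nonzero value of $|1\pm(H_s^{-1}s)_i|$ over all $s$ with $H_s$ nonsingular and all $i$ with $s_i=0$. The number $\chi$ is at most the Vavasis–Ye condition number of $(A\ \ I)$, and $K\le\sqrt m\chi^2$.

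Break ties in (1) and (2) by a fixed lexicographic order. Let $x_0$ be the resulting solution of (1), let $k=\|x_0\|_0$, and put

$$\tau(t)=\Big(\sum_{i:\,|x_{0,i}|\le t}x_{0,i}^2\Big)^{1/2}.$$

Theorem 1 shows that $\|\hat x-x_0\|\le2\chi\,\tau(K\gamma)$ for **every** $\gamma>0$. It also shows that the sign vector can change only in the $k$ windows

$$\big[\,|x_{0,i}|/K,\ \sqrt k\,|x_{0,i}|/\mu\,\big],\qquad x_{0,i}\ne0 .$$

The theorem of Kızılkale and Pınar is the case $\tau(K\gamma)=0$.

Section 2 contains the tools and Sect. 3 proves Theorem 1. Section 4 gives a continuation procedure with a step count independent of $b$. Section 5 shows that this count is tight, and that no comparable count can be obtained by following the sign changes.

## 2 Extreme points and a proximity estimate

Put $B=G^{-1/2}A$, $c=G^{-1/2}b$ and $\mathcal P=\{\eta:\|B^T\eta\|_\infty\le1\}$. Then $\|B\|<1$, and the substitution $\eta=G^{1/2}\xi$ turns (5) into

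$$\chi=\max_J\|B_J^{-1}\|,\qquad K=\max_J\max_{\eta\in\mathcal P}\|B_J^{-1}\eta\|_\infty .$$

We have $\eta=B_J^{-T}(B_J^T\eta)$, and every independent set $S$ of columns extends to a basis. Hence

$$\chi>1,\qquad \|\eta\|\le\sqrt m\chi\ \ (\eta\in\mathcal P),\qquad K\le\sqrt m\chi^2,\qquad\|B_S^+\|\le\chi,\tag{6}$$

where $B_S^+$ is the pseudoinverse.

Let $Z^\gamma$ be the set of minimizers of the Lasso objective $g_\gamma(z)=\frac1{2\gamma}\|c-Bz\|^2+\|z\|_1$. Its dual problem is to maximize $c^T\eta-\frac\gamma2\|\eta\|^2$ over $\mathcal P$. The dual solution $\eta^\gamma$ is the projection of $c/\gamma$ onto $\mathcal P$. For $\eta\in\mathcal P$ the duality gap equals

$$\frac1{2\gamma}\|c-Bz-\gamma\eta\|^2+\big(\|z\|_1-\eta^TBz\big),\tag{7}$$

and $(z,\eta)$ is an optimal pair exactly when both terms vanish. In particular, $Z^\gamma$ consists of the solutions of $Bz=c-\gamma\eta^\gamma$ of least $\ell_1$-norm.

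**Lemma 1** *Let $\varphi(z)=z+B^T(c-Bz)$.*

(i) *We have $f_\gamma(\varphi(z))\le g_\gamma(z)$ and $\min f_\gamma=\min g_\gamma$. Moreover $X^\gamma=\varphi(Z^\gamma)=Z^\gamma+\gamma B^T\eta^\gamma$, and $s^\gamma(\varphi(z))=\operatorname{sgn}z$ for $z\in Z^\gamma$.*

(ii) *Suppose that the columns indexed by $S=\operatorname{supp}s$ are independent. Let $\hat z$ minimize $\|c-Bz\|$ among vectors supported in $S$. Then $H_s$ is nonsingular, $\hat x=H_s^{-1}A^Tb$ equals $\varphi(\hat z)$, and $\hat z=(I-W)\hat x$.*

*Proof* Consider
$$\frac1{2\gamma}\big(\|b-Ax\|^2+\|x-z\|^2\big)+\|z\|_1 .$$
Its minimum over $z$ is $f_\gamma(x)$, attained only at $z_i=\operatorname{sgn}(x_i)(|x_i|-\gamma)_+$. Its minimum over $x$ is $g_\gamma(z)$, attained only at $x=\varphi(z)$. This proves (i).

For (ii), $h^TH_sh=\|Ah\|^2+\|Wh\|^2>0$ for $h\neq0$. Thus $\hat x$ is the unique minimizer of
$$\|b-Ax\|^2+\|Wx\|^2=\min_{\operatorname{supp}z\subseteq S}\big(\|b-Ax\|^2+\|x-z\|^2\big).$$
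The inner minimum is attained at $z=(I-W)x$. Minimizing over $x$ first gives $z=\hat z$ and $x=\varphi(\hat z)$. □

To break ties, fix a basis $\ell_1,\dots,\ell_n$ of linear functionals and order $\mathbb R^n$ lexicographically by their values. We call the least point of a polytope its *selected* point. It is an extreme point, and every extreme point is selected by some order.

Let $\pi(v)$ be the selected point among the solutions of $Bz=v$ of least $\ell_1$-norm. We say that $y$ *conforms* to $u$ if $\operatorname{sgn}y_i\in\{0,\operatorname{sgn}u_i\}$ for all $i$. Part (iii) below is a form of the classical proximity theorem for linear programs (Cook et al. 1986; Mangasarian and Shiau 1987).

**Lemma 2** (i) *If $y$ conforms to $\pi(v)$, then $y=\pi(By)$.*

(ii) *The columns indexed by $\operatorname{supp}\pi(v)$ are independent.*

(iii) $\|\pi(v)-\pi(v')\|_\infty\le\max_J\|B_J^{-1}(v-v')\|_\infty$.

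*Proof* (i) Let $u=\pi(v)$ and $h=\pi(By)-y$, so that $Bh=0$. For small $\epsilon>0$ we have $\|u-\epsilon y\|_1=\|u\|_1-\epsilon\|y\|_1$. Therefore
$$\|u+\epsilon h\|_1\le\|u\|_1+\epsilon(\|y+h\|_1-\|y\|_1)\le\|u\|_1 .$$
Optimality of $u$ forces equality throughout. So $u+\epsilon h$ and $y$ have least $\ell_1$-norm for their right-hand sides. The selection then gives $u\preceq u+\epsilon h$ and $y+h\preceq y$, whence $h=0$.

(ii) If $Bh=0$ and $\operatorname{supp}h\subseteq\operatorname{supp}u$, then $u+\epsilon h$ conforms to $u$ for small $\epsilon$. By (i) it equals $\pi(v)=u$.

(iii) For $u$ in the range of $\pi$, consider the closed convex cone $\{By: y\text{ conforms to }u\}$. There are finitely many such cones, and they cover $\mathbb R^m$. On each of them, by (i) and (ii), $\pi(v)$ is $B_J^{-1}v$ padded with zeros for one basis $J$. Divide the segment from $v$ to $v'$ into finitely many subsegments, each lying in one cone, and add the resulting estimates. □

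From now on $x^\gamma$, $z^\gamma$ and $x_0$ are the selected points of $X^\gamma$, $Z^\gamma$ and $X_*$. Since $X^\gamma$ is a translate of $Z^\gamma$, we have $x^\gamma=\varphi(z^\gamma)$. Also $z^\gamma=\pi(c-\gamma\eta^\gamma)$ and $x_0=\pi(c)$. Lemma 2 gives $k\le m$ and

$$\|z^\gamma-x_0\|_\infty\le K\gamma\qquad\text{for all }\gamma>0.\tag{8}$$

By Lemmas 1(ii) and 2(ii), the extrapolation (4) is defined at every $x^\gamma$.

## 3 Sign constancy and extrapolation at every scale

Call $\gamma>0$ a *breakpoint* if $t\mapsto s^t(x^t)$ is not constant in any neighborhood of $\gamma$.

**Theorem 1** *Fix an order. Let $\gamma>0$ be arbitrary, let $s=s^\gamma(x^\gamma)$, and let $d$ solve $H_sd=s$.*

(a) *If $|x_{0,i}|>K\gamma$, then $s_i=\operatorname{sgn}x_{0,i}$.*

(b) $\|x^\gamma+\gamma d-x_0\|\le2\chi\,\tau(K\gamma)$.

(c) *There are finitely many breakpoints. If $\gamma$ is one of them, then $\mu\gamma\le\tau(K\gamma)$. In particular, for some $i$ with $x_{0,i}\neq0$,*
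$$\frac{|x_{0,i}|}{K}\le\gamma\le\frac{\sqrt k\,|x_{0,i}|}{\mu}.$$

*Proof* Part (a) follows from (8), since $s=\operatorname{sgn}z^\gamma$.

Write $x_0=x'+x''$, where $x'$ keeps the entries of magnitude greater than $K\gamma$. Then $\|x''\|=\tau(K\gamma)$, and by (a) the vector $x'$ conforms to $s$. With $S$ and $\hat z$ as in Lemma 1, we get $\hat z_S=B_S^+c=x'_S+B_S^+Bx''$. Hence

$$\|\hat z-x'\|\le\chi\,\tau(K\gamma),\qquad\|c-B\hat z\|\le\|c-Bx'\|\le\tau(K\gamma).\tag{9}$$

Since $\varphi(x_0)=x_0$, we have $\hat x-x_0=(I-B^TB)(\hat z-x_0)$. Its norm is at most $(\chi+1)\tau(K\gamma)$, which proves (b).

For (c), put $x(t)=\hat x-td$. Let $I_s$ be the set of $t>0$ such that

$$s_ix_i(t)>t\quad(i\in S),\qquad \pm x_i(t)\le t\quad(i\notin S).\tag{10}$$

We claim that $I_s=\{t:s^t(x^t)=s\}$. If $s^t(x^t)=s$, then $x^t=x(t)$ by (3), so $t\in I_s$. Conversely, if $t\in I_s$, then $x(t)$ satisfies (3) and belongs to $X^t$. The corresponding point of $Z^t$ has sign vector $s$, so it conforms to $z^\gamma$. By Lemma 2(i) it is the selected point. This proves the claim.

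Each $I_s$ is an interval and there are finitely many sign vectors, so there are finitely many breakpoints.

If $\gamma$ is a breakpoint, it lies in $I_s$ but not in its interior. One of the weak inequalities in (10) is therefore tight at $\gamma$ without being tight identically. That is, for some $i\notin S$ and $\sigma=\pm1$,
$$\sigma\hat x_i=\gamma(1+\sigma d_i),\qquad 1+\sigma d_i\ne0 .$$
Thus $\mu\gamma\le|\hat x_i|$. Since $\hat z_i=0$, we have $\hat x_i=B_i^T(c-B\hat z)$, and (9) gives $|\hat x_i|\le\tau(K\gamma)$.

In particular $x''\ne0$. Its largest magnitude lies between $\tau(K\gamma)/\sqrt k$ and $K\gamma$, which gives the last assertion. □

**Remark 1** Every extreme point of $X^\gamma$ is selected by some order. So (a) and (b) hold for *every* extreme point minimizer, with a suitable vertex $x_0$ of $X_*$. If (1) has a unique solution, that vertex is always the same.

The first corollary contains Theorems 1 and 2 of Kızılkale and Pınar (2021), without their uniqueness assumptions and with the threshold made explicit.

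**Corollary 1** *Let $\omega$ be the smallest nonzero magnitude in $x_0$. For $0<\gamma<\omega/K$, the sign vector is a constant $s$ that agrees with $\operatorname{sgn}x_0$ on $\operatorname{supp}x_0$, and $x^\gamma+\gamma d=x_0$. These properties persist on $I_s=(0,\gamma^*)$, where*
$$\gamma^*=\min\Big\{\frac{|x_{0,i}|}{1+s_id_i}: x_{0,i}\ne0,\ 1+s_id_i>0\Big\}\ \ge\ \frac\omega K .$$

*Proof* For $\gamma<\omega/K$ we have $\tau(K\gamma)=0$, and Theorem 1 gives the first sentence. Hence $x(t)=x_0-td$ in (10). The inequalities with $x_{0,i}=0$ are homogeneous in $t$, so they hold for all $t>0$. The others read $|x_{0,i}|>t(1+s_id_i)$. At least one of them restricts $t$, since $z^t=0$ for large $t$. □

**Example 1** Let $A=(I\ \ 0)$. Then $K=2$, $x_0=(b,0)$, and $z_i^\gamma=\operatorname{sgn}(b_i)(|b_i|-2\gamma)_+$ for $i\le m$. The breakpoints are exactly the positive numbers $|x_{0,i}|/K$. So all $k$ windows are needed in general, and their left endpoints are attained. For $m\ge2$, the ratio $\gamma^*/\|b\|$ can be arbitrarily small.

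**Corollary 2** *Let $A$ be an integer matrix with entries bounded by $\alpha$ and subdeterminants bounded by $\Delta$ in absolute value. Then*
$$K\le m^2\Delta^2+n\Delta,\qquad\chi\le\sqrt{m(m+n)}\,\Delta,\qquad 1/\mu\le\det G .$$
*For every real $b$, the breakpoints meet only $O(km\log(n\alpha))$ of the intervals $[2^j,2^{j+1})$. If $A$ is totally unimodular, then $\gamma^*\ge\omega/(m^2+n)$.*

*Proof* By Cramer's rule, the entries of $A_J^{-1}(A\ \ I)$ are bounded by $\Delta$. This bounds $\chi$. It also bounds $K$, because
$$A_J^{-1}G\xi=A_J^{-1}A_J^{-T}(A_J^T\xi)+A_J^{-1}A(A^T\xi).$$
The numbers $1\pm d_i$ are integer multiples of $1/\det H_s$, and $\det H_s\le\det(I+A^TA)=\det G$. Finally, Hadamard's inequality gives $\det G\le(1+n\alpha^2)^m$ and allows $\Delta\le(\sqrt m\alpha)^m$. Now apply Theorem 1(c) and Corollary 1. □

## 4 A continuation procedure

The bound in Theorem 1(b) does not involve $\mu$. This lets us pass over sign changes without locating them.

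Fix $\theta\in(0,1/2]$ and put $\gamma_0=\|B^Tc\|_\infty$, so that $z^{\gamma_0}=0$ and $\eta^{\gamma_0}=c/\gamma_0$. For $j=0,1,\dots$ do the following.

1. Compute $x^{\gamma_j}$, its sign vector $s$, and the extrapolated point $\hat x$.
2. Set $y_i=\hat x_i$ if $s_i\hat x_i>0$, and $y_i=0$ otherwise. If $Ay=b$, stop.
3. Let $v_j$ be whichever of $y$ and $z^{\gamma_j}$ has the smaller residual $\|c-Bv\|$. Set
$$\gamma_{j+1}=\theta\,\frac{\|c-Bv_j\|}{\|\eta^{\gamma_j}\|}=\theta\min\Big\{\gamma_j,\ \frac{\|c-By\|}{\|\eta^{\gamma_j}\|}\Big\}.$$

Thus $\gamma$ is reduced by the factor $\theta$, and further by whatever factor extrapolation has gained in the residual. No condition number needs to be known, and no minimization is needed for $j=0$.

**Theorem 2** *Fix an order, and let $p$ be the least positive integer with $\theta^{-p}>2\sqrt k\chi K$. For every $b$, the procedure stops with $y=x_0$ after at most $kp$ minimizations. For $\theta=1/2$ this is $O(k\log(2m\chi))$. Moreover, each minimization comes with a warm start: for $\gamma=\gamma_{j+1}$,*
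$$f_\gamma(\varphi(v_j))-\min f_\gamma\le\tfrac12(1+1/\theta)^2\,\gamma\,\|\eta^{\gamma_j}\|^2 .$$

*Proof* The vector $y$ conforms to $z^{\gamma_j}$, so $y=\pi(By)$ by Lemma 2(i). If the procedure stops, then $y=\pi(c)=x_0$.

By Lemma 1(ii), $y$ is the projection of $\hat z$ onto the cone of vectors conforming to $s$. This cone contains the vector $x'$ from the proof of Theorem 1. Hence $\|y-x'\|\le\|\hat z-x'\|$, and (9) gives

$$\|c-By\|\le\|x_0-y\|\le2\chi\,\tau(K\gamma_j).\tag{11}$$

Also $\|B^T\eta^\gamma\|_\infty=1$ for $\gamma\le\gamma_0$, so $\|\eta^{\gamma_j}\|\ge1$.

Suppose the procedure does not stop at index $j$. By (11), $x_0$ has a nonzero entry of magnitude at most $K\gamma_j$. Let $\omega_j$ be the largest such magnitude. Then $\gamma_{j+1}\le2\theta\chi\sqrt k\,\omega_j$. Every later index $j+q$ with $q\ge p$ therefore satisfies
$$K\gamma_{j+q}\le2\theta^q\sqrt k\chi K\,\omega_j<\omega_j .$$
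So each of the at most $k$ nonzero magnitudes in $x_0$ serves as $\omega_j$ for at most $p$ indices. The final index is thus at most $kp$. The estimate for $\theta=1/2$ follows from (6).

Finally, $v_j$ conforms to $z^{\gamma_j}$, so the second term of (7) vanishes at the pair $(v_j,\eta^{\gamma_j})$. Since $\|c-Bv_j\|=\gamma\|\eta^{\gamma_j}\|/\theta$, the first term is at most $\frac12(1+1/\theta)^2\gamma\|\eta^{\gamma_j}\|^2$. Lemma 1(i) completes the proof. □

**Remark 2** If (1) has a unique solution, Step 1 may return any extreme point minimizer, and the bound is unchanged by Remark 1. In general, with arbitrary extreme point minimizers, the same proof shows that the procedure stops at a vertex of $X_*$ after at most $\nu p$ minimizations. Here $\nu$ counts the distinct nonzero magnitudes in all vertices of $X_*$, and $p$ is computed with $m$ in place of $k$.

If an upper bound on $\chi$ is known, small values of $\gamma$ can be avoided altogether. The device of subtracting the large part of the current solution is modelled on the outer loop of Tardos (1986).

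**Corollary 3** *Fix an order, let $\bar\chi\ge\chi$, and take $\theta=1/(3m\bar\chi^3)$. Then the procedure finds $x_0$ with at most $k$ minimizations. Each can be carried out by solving (2) with $\gamma=1$, the same matrix $A$, and a right-hand side $\bar b$ with $\|G^{-1/2}\bar b\|\le9m^2\bar\chi^5$.*

*Proof* By (6), $p=1$. Write $\gamma=\gamma_{j+1}$ and $v=v_j$. Then $v=\pi(Bv)$ and $\|c-Bv\|\le\gamma\sqrt m\bar\chi/\theta$. Lemma 2(iii) and (6) give
$$\|z^\gamma-v\|_\infty\le\chi\big(\|c-Bv\|+\gamma\|\eta^\gamma\|\big)\le\lambda:=2\gamma\sqrt m\bar\chi^2/\theta .$$
Put $w_i=\operatorname{sgn}(v_i)(|v_i|-\lambda)_+$, $\bar b=(b-Aw)/\gamma$ and $\bar c=G^{-1/2}\bar b$.

The vector $u=(z^\gamma-w)/\gamma$ conforms to $z^\gamma$, and $\bar c-Bu=\eta^\gamma$. By (7) and Lemma 2(i), $u$ is the selected Lasso minimizer for the data $\bar c$ and parameter $1$. So solving that problem yields $z^\gamma=w+\gamma u$.

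Since $v$ has at most $m$ nonzero entries,
$$\|\bar c\|\le\frac{\|c-Bv\|+\sqrt m\lambda}{\gamma}\le\frac{3m\bar\chi^2}{\theta}=9m^2\bar\chi^5 .\qquad\square$$

## 5 Lower bounds

We build both examples in Lasso form. Any $B$ of rank $m$ with $\|B\|<1$ arises from $A=(I-BB^T)^{-1/2}B$, and any $c$ arises from $b=G^{1/2}c$. Multiplying $B$ and $c$ by a constant $\sigma$ only multiplies the parameter of the path by $\sigma^2$.

The first result shows that the order $k\log(2m\chi)$ is attained, and that a better sign-respecting choice of $y$ would not help.

**Proposition 1** *For integers $k\ge1$ and $L\ge\max\{k,3\}$ there is an instance with $m=2k$, a unique $k$-sparse solution of (1), and $\log(2m\chi)=O(L)$, on which the procedure needs at least $k\lfloor L/\log_2(16/\theta)\rfloor$ minimizations. This remains true if Step 2 may use any $y$ conforming to $s$.*

*Proof* We first treat one block. Put $\epsilon_l=2^{-l}/(4L)$ for $1\le l\le L$, $\epsilon_{L+1}=0$, and $t_l=L+l+1$. Then $\epsilon_lt_l\le1/4$. Let $B^0$ have the columns
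$$B^0_l=\frac{(1,-\epsilon_l)^T}{1-\epsilon_lt_l},\qquad l=1,\dots,L+1,$$
and take the right-hand side $e_1=B^0_{L+1}$.

The vector $\eta^*=(1,2L+2)^T$ has inner product $1$ with the last column and inner products in $(0,1)$ with the others. So Basis Pursuit has a unique solution, supported on the last column, and $\eta^*$ is dual optimal.

Let $(z,\eta)$ be an optimal Lasso pair at parameter $\gamma$. Comparing the dual objective at $\eta$ with its values at $\eta^*$ and $0$ gives $\|\eta\|\le\|\eta^*\|\le3L$ and $\eta_1\ge0$. Hence $\eta^TB^0_l\ge-1/2$ for all $l$, and so $z\ge0$.

The constraint $\eta^TB_l^0\le1$ reads $\eta_1\le1-\epsilon_l(t_l-\eta_2)$. Thus $z_l>0$ only if $l$ maximizes $\epsilon_l(t_l-\eta_2)$. As functions of $\eta_2$, consecutive lines of this family cross at the increasing points $L+1,\dots,2L-1,2L+1$.

Let $l$ be the largest index in $\operatorname{supp}z$. If $l\ge2$, it follows that $\operatorname{supp}z\subseteq\{l-1,l\}$ and $\eta_2\ge L$. With $\lambda_i=z_i/(1-\epsilon_it_i)$, the equation $\gamma\eta=e_1-B^0z$ gives
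$$\sum_i\lambda_i\le1,\qquad \gamma L\le\gamma\eta_2=\sum_i\lambda_i\epsilon_i\le\epsilon_{l-1}.$$

Put $\Gamma=2\epsilon_1/L$ and suppose $\gamma>2^{-L}\Gamma=\epsilon_L/L$. Then $l\le L$ and $\epsilon_l\ge\frac L2\min\{\gamma,\Gamma\}$, also when $l=1$. The cone generated by the first $l$ columns is at distance at least $\epsilon_l/2$ from $e_1$. Hence every $y$ conforming to $z$ satisfies

$$\|e_1-B^0y\|\ge\tfrac L4\min\{\gamma,\Gamma\}.\tag{12}$$

This is trivially true when $z=0$ as well.

Now let $B$ be block diagonal with blocks $\sigma_jB^0$, where $\sigma_j=2^{-j}/(2\sqrt{L+1})$ and $j=1,\dots,k$. Let $c$ have the blocks $\sigma_ja_je_1$ with $a_j>0$. The columns of $B^0$ have norm less than $2$, so $\|B\|<1$. Any two of them have determinant at least $\epsilon_L$ in absolute value. Hence $\chi\le3/(\sigma_k\epsilon_L)$ and $\log(2m\chi)=O(L)$.

Block $j$ is the problem above at parameter $\gamma/(\sigma_j^2a_j)$, with residuals multiplied by $\sigma_ja_j$ and the dual solution divided by $\sigma_j$. Put $\Gamma_j=\sigma_j^2a_j\Gamma$. Let the $a_j$ decrease so fast that
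$$\Gamma_{j+1}<2^{-L}\Gamma_j,\qquad\sum_{i>j}\sigma_i^2a_i^2\le(2^{-L}\Gamma_j)^2 .$$
The dual solution of block $i$ has norm at most $\min\{3L/\sigma_i,\ \sigma_ia_i/\gamma\}$. So for $\gamma>2^{-L}\Gamma_j$,
$$\|\eta^\gamma\|^2\le\sum_{i\le j}9L^2/\sigma_i^2+1\le16L^2/\sigma_j^2 .$$
By (12), every $y$ conforming to $z^\gamma$ then has $\|c-By\|/\|\eta^\gamma\|\ge\min\{\gamma,\Gamma_j\}/16$.

At such a $\gamma$ the procedure does not stop, and the next parameter is at least $(\theta/16)\min\{\gamma,\Gamma_j\}$. Since $\gamma_0\ge\sigma_1^2a_1>\Gamma_1$, each of the $k$ disjoint intervals $[2^{-L}\Gamma_j,\Gamma_j)$ contains at least $\lfloor L/\log_2(16/\theta)\rfloor$ iterates. □

The second result shows that Theorem 2 could not have been obtained from sign constancy. It adapts the folding construction used for deep piecewise linear networks (Telgarsky 2016).

**Proposition 2** *For every $m\ge4$ and $\Lambda>1$ there is an instance with $n=m+1$, $\chi\le12m$ and $k=2$, in which (1) and (2) have unique solutions and the following holds. There is a geometric progression of $2^{m-3}+1$ values of $\gamma$, with ratio $\Lambda$, such that the sign vectors at any two consecutive values differ.*

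*Proof* Let $q=m-2$. For $t>0$ put $U_1=t$, $V_1=1$ and
$$w_j=(U_j-V_j)_+,\qquad U_{j+1}=V_j+w_j,\qquad V_{j+1}=\Lambda^{2^{q-j-2}}(U_j-w_j).$$
Here $V_j+w_j=\max\{U_j,V_j\}$ and $U_j-w_j=\min\{U_j,V_j\}$. So $r_j=\log_\Lambda(U_j/V_j)$ satisfies $r_{j+1}=|r_j|-2^{q-j-2}$.

Let $r_1$ run through the integers in $[-2^{q-2},2^{q-2}]$. By induction, for $j\le q-1$ the number $r_j$ is an integer, satisfies $|r_j|\le2^{q-j-1}$, and changes by exactly $1$ at each step. Hence $r_q$ alternates between $1/2$ and $-1/2$. Thus $U_q-V_q$ alternates in sign along these $2^{q-1}+1$ values of $t$. Induction also gives constants, independent of $t$, such that
$$U_j-V_j=\alpha_j+\beta_jt-\sum_{i<j}\zeta_{ji}w_i .$$

Let $R=2\Lambda^{2^{q-2}}$, so that our values of $t$ lie in $[2/R,R/2]$. For small $\delta>0$, let $M$ be the symmetric $q\times q$ matrix with unit diagonal and $M_{ji}=\delta^{j-i}\zeta_{ji}$ for $i<j$. It is positive definite. Let $B^0$ be the square matrix whose columns, written in $\mathbb R\times\mathbb R\times\mathbb R^q$, are $(1,0,0)$, $(0,1,0)$ and
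$$h_j=\big(1+\delta^j\alpha_j,\ \delta^jR\beta_j,\ M^{1/2}e_j\big),\qquad j=1,\dots,q .$$
Take $c=(1,R^{-2},0)$, a combination of the first two columns, and $\gamma=1/(Rt)\le1/2$.

We seek a Lasso minimizer of the form $z=(z_1,0,(\gamma\delta^ju_j)_j)$ with $u\ge0$. Choose $z_1$ so that $\eta=(c-B^0z)/\gamma$ has first coordinate $1$. Direct multiplication gives
$$h_j^T\eta=1+\delta^j\Big(\alpha_j+\beta_jt-\sum_{i<j}\zeta_{ji}u_i-u_j-\delta^2(Eu)_j\Big),$$
where
$$(Eu)_j=R^2\beta_j\sum_i\delta^{2i-2}\beta_iu_i+\sum_{i>j}\delta^{2(i-j)-2}\zeta_{ij}u_i .$$
The matrix $E$ stays bounded as $\delta\to0$. The conditions $u_j\ge0$ and $h_j^T\eta\le1$, with equality in the latter when $u_j>0$, are equivalent to

$$u_j=\Big(\alpha_j+\beta_jt-\sum_{i<j}\zeta_{ji}u_i-\delta^2(Eu)_j\Big)_+ .\tag{13}$$

If $\delta^2Eu$ is replaced by a given vector $v$, then (13) is triangular. Its solution $\Psi(v)$ is Lipschitz in $v$, and $\Psi(0)=w$. For small $\delta$, the map $u\mapsto\Psi(\delta^2Eu)$ is therefore a contraction, and its fixed point solves (13) and tends to $w$ as $\delta\to0$.

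In the same limit, $z_1\to1-\gamma>0$, $\eta_2\to t/R\le1/2$ and $h_j^T\eta\to1$. So all optimality conditions hold for small $\delta$. The bracket in (13) for $j=q$ tends to $U_q-V_q\ne0$. Hence, for one sufficiently small $\delta$, the last entry of $z$ is alternately positive and zero along the progression.

As $\delta\to0$, the matrix $B^0$ tends to the identity with $q$ further ones in its first row. This limit and its inverse have norm at most $1+\sqrt q$. Divide $B^0$ and $c$ by $2(1+\sqrt q)$ and append a zero column. For small $\delta$ we obtain $\|B\|<1$ and $\chi\le3(1+\sqrt q)^2\le12m$. Uniqueness follows from the invertibility of $B^0$. □

On these instances there is a breakpoint between any two consecutive terms of the progression, endpoints included. Consider any scheme that starts at $\gamma_0$ and never moves below $1/\Lambda$ times the next breakpoint. Within the progression it gains at most a factor $\Lambda^3$ per step, so it needs $\Omega(2^m)$ steps to reach $(0,\gamma^*)$. The procedure of Sect. 4 with $\theta=1/2$ needs $O(\log m)$.

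Since $\Lambda$ is arbitrary and there are only two windows, the example also shows that $1/\mu$ in Theorem 1(c) cannot be replaced by a function of $m$, $n$ and $\chi$.

All our counts refer to exact minimizations, including the breaking of ties where it is needed. They are not bounds on arithmetic operations, and a version of Theorem 2 for inexact minimizers is left open.
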